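# The Most Likely Alphabet: Deciding Whether It Is Finite Is #P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution that maximizes the probability of a sample's pattern provides a maximum-likelihood estimate of the underlying alphabet. For some samples this alphabet is finite, and for others it contains a continuum of unseen symbols. We show that deciding which is the case is #P-hard under polynomial-time Turing reductions. This holds even when the sample is written out in full, exactly three of its symbols appear once, and the most likely alphabet is promised either to be infinite or to contain no unseen symbol at all. Hence, unless all #P functions can be computed in polynomial time, no polynomial-time algorithm approximates the most likely alphabet size, or the maximum-likelihood probability of a new symbol, within any finite factor on every sample. The proof builds a chain of nearly tied explanations of the data, along which an exponentially small effect among the most frequent symbols decides how the rarest ones are explained.

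## 1. Introduction

A light trap has been collecting moths all summer. Most of the species in it were caught many times, and three were caught once. Does the best explanation of this catch include species that never came to the trap?

The Good–Turing formula [12] answers a related question at once: after $n$ moths, it estimates that the next one is new with probability $3/n$. To evaluate such formulas, Orlitsky, Santhanam and Zhang [15] compared them with the highest probability that any distribution gives to the *pattern* of the sample, the record of which observations coincide. They noted that this maximum is difficult to determine, and used the alphabet of the maximizing distribution to interpret one of their estimator's predictions.

The maximizer is now called the *pattern*, or *profile*, *maximum likelihood* (PML) distribution. It always exists, but it may have a continuous part, in which case the most likely alphabet is infinite [14]. The alphabet is finite if no symbol appears exactly once [14], and also if just one symbol does [3]. PML distributions of short patterns have been found algebraically [1], and a transition at which the uniform distribution ceases to be a local maximum was studied in [11].

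Interest in computing PML grew when it was shown to give sample-optimal estimates of several symmetric properties [2]. Polynomial-time algorithms find distributions whose likelihood is within a factor $\exp(O(\sqrt n\log n))$ of the best [6, 8], and a fast heuristic also estimates the alphabet size and the continuous mass [16]. The exact problem is considered difficult because the likelihood is a permanent [16]. It is also a monomial symmetric polynomial, and such polynomials can be algebraically hard to evaluate [7, 9]. Those results allow an arbitrary point of evaluation. A maximizer is determined by the sample, and we know of no published hardness result for it.

We show that even its coarsest feature is intractable. It is #P-hard, under polynomial-time Turing reductions, to distinguish samples whose most likely alphabet consists of the observed symbols from samples whose most likely alphabet is infinite. The samples are written out symbol by symbol and have exactly three singletons. The answer is a single bit, so the difficulty does not come from asking for many digits or from encoding large counts compactly. This is a worst-case statement about exact maximizers, and it does not rule out approximating the likelihood.

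The main obstacle is that symbols with very different multiplicities hardly interact. A hard computation can be encoded in frequent symbols, whereas the finiteness of the alphabet is decided among rare ones.

Section 2 gives the definitions and a hard counting problem. Section 3 encodes that problem in the PML distribution of a few frequent symbols. Section 4 constructs *balances*, patterns with two competing explanations whose likelihoods can be matched very precisely. Section 5 links balances into a chain in which all of them switch together, the lowest one switching between a finite and an infinite alphabet. Section 6 uses the chain to measure the pattern of Section 3. Section 7 gives examples and describes the limits of the result.

Several ideas are borrowed. Interpolation in counting reductions goes back to Valiant [18], and gadgets with two coexisting phases were used by Sly [17]. Lemma 1 represents a sparse graph by low-degree polynomials, as in [5]. The digit expansion in Lemma 3 is a variant of numeration in a rational base [4].

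## 2. Definitions and a preliminary result

**Patterns** The pattern of a sample replaces each symbol by its order of first appearance. Its probability under independent sampling depends only on the multiset $\mu$ of the symbols' multiplicities, whose sum is the length $n$. A *singleton* is a symbol of multiplicity one, and we call the other symbols *heavy*. A distribution consists of atoms and possibly a continuous part. A *PML distribution* maximizes the probability of the pattern, and one always exists [14].

**Configurations** A *configuration* $\Lambda$ consists of atoms $\lambda_i>0$ and a continuum of mass $u\ge0$, with finite total mass $|\Lambda|$. An *assignment* places the symbols on distinct atoms, except that any number of singletons may be placed on the continuum. The *count* $c_i$ of an atom is the multiplicity of the symbol on it, or $0$ if there is none. The weight of an assignment is $e^{-|\Lambda|}\prod_i\lambda_i^{c_i}$, times $u$ for each singleton on the continuum. Let $F_\mu(\Lambda)$ be the total weight.

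Since $F_\mu(\Lambda)$ is $e^{-|\Lambda|}|\Lambda|^n$ times the pattern probability under $\Lambda/|\Lambda|$, its maximizers are the PML distributions multiplied by $n$.

The normalized weights define the *Gibbs law* on assignments. We differentiate with respect to the logarithms of the atoms, and $\operatorname{dist}$ denotes Euclidean distance in these coordinates. Then

$$\nabla\log F_\mu=\mathbb Ec-\lambda,\qquad \nabla^2\log F_\mu=\operatorname{Cov}(c)-\operatorname{diag}(\lambda).\tag1$$

Logarithms are natural. With $\gamma(y)=e^y-1-y$, we have for $c,\lambda>0$

$$(\lambda/c)^ce^{c-\lambda}=e^{-c\gamma(\log(\lambda/c))}\le\min\left\{e^{-(\sqrt\lambda-\sqrt c)^2},\ (e\lambda/c)^c\right\}.\tag2$$

**A preliminary result** For distinct integers $a_1,\dots,a_m$ and a permutation $\sigma$, let

$$\|\sigma\|=\tfrac12\sum_i(a_{\sigma(i)}-a_i)^2=\sum_ia_i^2-\sum_ia_ia_{\sigma(i)},\qquad Z_a(w)=\sum_\sigma w^{\|\sigma\|}.$$

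The polynomial $Z_a$ is unchanged by reordering or translating the $a_i$.

**Lemma 1** Computing $Z_a$ is #P-hard when the $a_i$ are given in unary.

**Proof** Counting perfect matchings in 3-regular bipartite graphs is #P-hard [10]. For such a graph on $\{1,\dots,m\}$, write

$$G(i,j)=\prod_{l\sim i}(j-l)^2=\sum_{e=0}^6g_e(i)j^e,\qquad A_i(y)=\sum_{e=0}^6\left(i^ey^e+g_e(i)y^{13-e}\right).$$

The coefficient of $y^{13}$ in $\sum_iA_iA_{\sigma(i)}$ is $\sum_i[G(i,\sigma(i))+G(\sigma(i),i)]$. It vanishes exactly when $\sigma(i)\sim i$ for all $i$. The number of such permutations is the square of the number of perfect matchings.

All coefficients of $\sum_iA_iA_{\sigma(i)}$ are at most $14m(2m)^{12}$ in absolute value. Put $a_i=A_i(Y)$ with $Y=30m(2m)^{12}$. These integers are distinct and polynomially bounded, and the coefficients are the balanced base-$Y$ digits of $\sum_ia_ia_{\sigma(i)}$. So $Z_a$ determines the count. □

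## 3. Well-separated multiplicities

Let $0=a_1<\dots<a_m$ with $m\ge2$. Let $J\ge ma_m^2$ be an integer, and put

$$S=J^2,\qquad K=J^4.$$

Throughout the paper $J$ is sufficiently large, asymptotic notation refers to $J\to\infty$, and implied constants are absolute.

For positive integers $M'$ and $h$, the *probe* is the pattern with multiplicities $\mu_i=M'+a_ih$. We assume

$$s:=h^2/M'\in[S,3S],\qquad\varepsilon:=h/M'\le K^{-4}.$$

In this section configurations have $m$ atoms, in increasing order, and no continuum.

**Lemma 2**

(a) $F_\mu$ has a unique maximizer $\lambda^*$. It satisfies $|\lambda_i^*-\mu_i|\le he^{-s/3}$, and for all $\lambda$,
$$\log F_\mu(\lambda)\le\log F_\mu(\lambda^*)-\min\{1,\operatorname{dist}(\lambda,\lambda^*)^2\}.$$

(b) Let $\pi$ be the Gibbs probability at $\lambda^*$ that the first atom has count $\mu_1$. Then $\pi=H(e^{-s},s,\varepsilon)$, where $H(w,s,\varepsilon)$ depends only on $a$ and is holomorphic and bounded by $2$ for $|w|,|\varepsilon|<S^{-5}$ and $|s|<4S$.

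(c) $H(w,s,0)=\sum_jH_j(s)w^j/j!$, where $H_j$ is an integer polynomial of degree at most $j$. Moreover,
$$H(w,0,0)=Z_{a_2,\dots,a_m}(w)/Z_{a_1,\dots,a_m}(w).$$

**Proof** Write $\lambda_i=\mu_i+v_ih$ and $b_i=a_{\sigma(i)}-a_i$. Relative to the identity, the assignment $\sigma$ has weight

$$W_\sigma=w^{\|\sigma\|}\exp\Big(s\sum_ib_i\big[\varepsilon^{-1}\log(1+\varepsilon(a_i+v_i))-a_i\big]\Big),\qquad w=e^{-s}.$$

We have $\sum_i|b_i|\le2\|\sigma\|$. In particular $\sigma$ moves at most $2\|\sigma\|$ points, so at most $m^{4j}$ permutations have $\|\sigma\|=j$.

(a) By the rearrangement inequality, $F_\mu(\lambda)\le m!\prod_i\lambda_i^{\mu_i}e^{-\lambda_i}$. The maximum is at least $\prod_i\mu_i^{\mu_i}e^{-\mu_i}$. So by (2), a point within a factor $e$ of the maximum has $|\sqrt{\lambda_i}-\sqrt{\mu_i}|\le m$, and hence $|v_i|\le3m/\sqrt s=o(1)$.

On the box $|v_i|\le1/10$ we have $W_\sigma\le e^{-3s\|\sigma\|/4}$. Thus $\sigma$ differs from the identity with probability at most $e^{-s/2}$, and the covariance in (1) has norm at most $h^2Je^{-s/2}=o(M')$. The Hessian is therefore at most $-2I$ on the box, which gives uniqueness and the inequality. By (1), the maximizer satisfies

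$$v_i=\frac{\sum_\sigma b_iW_\sigma}{\sum_\sigma W_\sigma},\tag3$$

so $|v_i|\le e^{-s/3}$.

(b) Regard $w,s,\varepsilon$ as independent complex variables in the stated domain. If all $|v_i|\le1/(16S)$, then $|W_\sigma|\le(e|w|)^{\|\sigma\|}$. Hence $\sum_{\sigma\ne\mathrm{id}}|W_\sigma|=O(m^4S^{-5})$, and the right side of (3) is $O(S^{-3})$. By Cauchy's estimates it is a contraction of the polydisc $|v_i|\le1/(32S)$. Its iterates converge uniformly to a holomorphic fixed point, which for the parameters of a probe is the maximizer. Let $H$ be $\sum_{\sigma(1)=1}W_\sigma/\sum_\sigma W_\sigma$ at this fixed point.

(c) The series of the stated form make up a ring $\mathcal R$. Those with $H_0=0$ and $\deg H_j<j$ make up an ideal $\mathcal I$, which contains $w$. Let $\varepsilon=0$ and $v\in\mathcal I^m$. By the exponential formula, $\exp(s\sum_ib_iv_i)\in\mathcal R$, so $W_\sigma\in\mathcal I$ for $\sigma\ne\mathrm{id}$. Elements of $1+\mathcal I$ are invertible in $\mathcal R$, so (3) maps $\mathcal I^m$ to itself. Each iteration from $v=0$ fixes one more Taylor coefficient. The fixed point therefore lies in $\mathcal I^m$, and $H(w,s,0)\in\mathcal R$. Finally, $W_\sigma=w^{\|\sigma\|}$ when $s=0$. □

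## 4. Balances

A balance has many symbols of multiplicity $M$ and relatively few of multiplicity near $M+d$. It can be explained by equal atoms, or by equal atoms together with one larger atom. We arrange for the two explanations to be almost equally likely. Fix

$$Q=K^{200},\qquad\kappa=\log Q,\qquad\beta=10^4,\qquad\delta=Q^{-100},\qquad\zeta=Q^{-40}.$$

A quantity is *negligible* if it is eventually smaller than every fixed power of $1/Q$.

### 4.1. Construction and tuning

Let $M$ be an integer in $[\beta\kappa,Q^{0.1}]$, and let $\bar k\in[Q^\beta,Q^{\beta+2}]$. Choose an integer $d$ for which

$$I(d):=\int_0^d\log(1+x/M)\,dx$$

is within $2$ of $(\beta-10)\kappa$. Then $d<2M$ and $d=\Theta(\sqrt{M\kappa})$. Put

$$x_0=1+\frac dM+\frac1{MQ},\qquad y_0=\log x_0,\qquad W=\lfloor\sqrt M/100\rfloor,\qquad\rho=\bar k\,x_0^{-d}e^{M\gamma(y_0)}.$$

Then $\rho=(1+o(1))\bar ke^{-I(d)}$ lies between $\Omega(Q^{10})$ and $O(Q^{12})$, and $x_0^W=Q^{o(1)}$. Also,

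$$dy_0/2-o(1)\le I(d)\le2My_0^2,\qquad\text{so}\quad e^{-M\gamma(y)}\le\delta^2\ \text{ for }y\ge y_0/3.\tag4$$

Choose $\ell\in\{2W,2W+1\}$, and let

$$B(x)=b_0+b_1x+Q^4(1+x+\dots+x^W)+x^\ell.$$

Pick the integer $b_1$ so that $x_0B'(x_0)=\rho/Q+O(1)$, and then the integer $b_0$ so that $B(x_0)=\rho+O(1)$. Both are positive.

For an integer polynomial $C$ of degree at most $W-2$ with coefficients bounded by $Q^3$, let

$$P(x)=x^d\big(B(x)+(x-1)^2C(x)\big).$$

The coefficients of $P$ are nonnegative integers. The numbers $r=P(1)=O(\rho)$ and $D=P'(1)\le Q^{13}$ do not depend on $C$.

Let $k$ be an integer with $|k/\bar k-1|\le\delta$. The *balance* $\nu$ has $k$ symbols. Of these, $k-r$ have multiplicity $M$, and for $i>0$ the number with multiplicity $M+i$ is the coefficient of $x^i$ in $P$. The largest multiplicity, $\nu_*=M+d+\ell$, occurs once and exceeds the others by at least $W$.

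We adjoin $t\in\{0,3\}$ singletons, so that the length is $N=kM+D+t$. For the $k+t$ atoms

$$\theta(x)=\frac N{k+t-1+x}\,(x,1,\dots,1),$$

direct calculation gives $F(\theta(x))/F(\theta(1))=\Phi(x)/T(x)$, where

$$\Phi(x)=k-r+P(x)+tx^{1-M},\qquad T(x)=(k+t)\,x^{-M}\Big(1+\frac{x-1}{k+t}\Big)^N.$$

Note that

$$T(x_0)=ke^{M\gamma(y_0)}\big(1+O(D/k)\big),\qquad\frac{x_0T'(x_0)}{T(x_0)}=d+\frac1Q+O(D/k).\tag5$$

**Lemma 3** Given $\eta\in[-\delta,\delta]$, one can compute in time polynomial in $Q$ a polynomial $C$ as above such that the function $\eta+\log(\Phi/T)(e^y)$ and its derivative are at most $Q^{-W/2}$ in absolute value at $y_0$.

**Proof** We make $B+(x-1)^2C$ nearly agree, in value and derivative at $x_0$, with

$$U(x)=x^{-d}\big(e^{-\eta}T(x)-k+r-tx^{1-M}\big).$$

By (4) and (5), $U(x_0)=\rho+o(1)$ and $x_0U'(x_0)=\rho/Q+o(1)$. So the required values of $C(x_0)$ and $C'(x_0)$ are $O(M^{3/2})$.

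Let $z(x)=Mx-M-d$, so that $z(x_0)=1/Q$. A real combination of $z^{W-3}$ and $z^{W-2}$ has exactly the required value and derivative, since the Wronskian of these two polynomials is nonzero at $x_0$. Round its two coefficients to integers. This changes the value and derivative by $O(WMQ^{4-W})$, which is accurate enough.

It remains to reduce the coefficients. Working from the top degree down to degree two, subtract integer multiples of $x^i(Qz(x)-1)^2$ to bring each coefficient into $[0,(MQ)^2)$. The value and derivative at $x_0$ do not change. The terms of degree at least two now contribute $O((MQ)^2W^2x_0^W)=o(Q^3)$ to each of them. Hence the two remaining coefficients are $o(Q^3)$ as well. □

From now on $C$ is chosen in this way, and $\eta$ is called the *setting* of the balance.

### 4.2. The two states

A vector of atoms is in *box A* if the logarithm of every atom is within $\zeta$ of $\log M$. It is in *box B* if this holds for all atoms but the first, the *outlier*, whose logarithm is within $\zeta$ of $\log(Mx_0)$. The *centres* of the boxes are $\theta^A=\theta(1)$ and $\theta^B=\theta(x_0)$. They do not depend on $\eta$, and neither does $F(\theta^A)$. Let $F^\circ=F_\nu(M,\dots,M)$, with $k$ atoms.

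**Lemma 4** Let $\theta$ consist of $k$ atoms, and omit any singletons.

(a) $F_\nu(\theta)\le(1+O(\delta))F^\circ\prod_i\min\{1,L(\theta_i)\}$ for a function $L$ with
$$L(x)=(x/M)^Me^{M-x}\quad(x\le M),\qquad L(x)\le Q^{O(1)}e^{-(\sqrt x-\sqrt{\nu_*})^2}\quad(x\ge\nu_*).$$

(b) If $F_\nu(\theta)\ge(1-Q^{-90})F^\circ$, then a reordering of $\theta$ lies in box A or box B.

**Proof** Put $y_i=\log(\theta_i/M)$. Let $(e_i)$ be a uniformly random ordering of the multiplicities minus $M$. Since $e_i\ge0$,

$$F_\nu(\theta)/F^\circ\le e^{-M\sum_i\gamma(y_i)}\;\mathbb E\prod_ie^{y_i^+e_i}.\tag6$$

Random orderings are negatively associated [13]: for nonnegative nondecreasing functions of disjoint sets of coordinates, the expectation of the product is at most the product of the expectations. We may therefore bound (6) by a product over any partition of the coordinates. With $\Phi_0=k-r+P$, a single coordinate contributes

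$$L=e^{-M\gamma(y)}\Phi_0(e^{y^+})/k.$$

The two stated properties of $L$ follow from this formula, (2), and $I(d+\ell)=O(\kappa)$.

Suppose $0\le y\le y_0/3$. By (4), $P(e^y)/k\le e^{-I(d)/3}Q^{o(1)}$. The second derivative of $\log\Phi_0(e^y)$ is a variance bounded by $(d+\ell)^2P(e^y)/k=o(1)$. So $(\log L)''\le-M/2$, and

$$\log L\le\frac{Dy}k-\frac{My^2}4\le\frac{2D^2}{Mk^2}-\frac{My^2}8.\tag7$$

Call a coordinate *large* if $y>y_0/3$. For such $y$ we have $L\le\delta+L_1$, where $L_1=e^{-M\gamma(y)}P(e^y)/k$. By Lemma 3, (4) and (5), both $\log L_1$ and its derivative are $O(\delta)$ at $y_0$. The exponents of $P$ lie in an interval of length $\ell$, so $(\log L_1)''\le-M/2$. Therefore

$$L\le\delta+\exp\big(O(\delta)-M(y-y_0)^2/8\big).\tag8$$

A pair of large coordinates, with $x=e^y$, $x'=e^{y'}$ and single factors $L,L'$, contributes

$$LL'\,\frac k{k-1}\Big(1-\frac{\Phi_0(xx')}{\Phi_0(x)\Phi_0(x')}\Big)\le1-\frac1{5r^2}.\tag9$$

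The inequality is immediate from (8) if $L$ or $L'$ is at most $1/2$. Otherwise $P\ge\Phi_0/2$ at both points. The top monomial is then at least $\Phi_0/(2r)$ at both, so the ratio subtracted in (9) is at least $1/(4r^2)$.

For (a), pair the large coordinates that have $L>1$, leaving at most one, and treat all other coordinates singly. By (7)–(9), the coordinates with $L>1$ together contribute at most $1+O(\delta)$.

For (b), pairing the large coordinates shows that there is at most one. By (a), every coordinate has $L\ge1-O(Q^{-90})$. By (7), (8) and the formula for $y<0$, each is within $O(Q^{-45})$ of $0$ or $y_0$. □

The next lemma covers the balance alone with $k$ atoms. It also covers the balance with three singletons, $k+1$ or $k+3$ atoms, and a fixed continuum, which is positive if there are $k+1$ atoms.

**Lemma 5** On each box, $\nabla^2\log F\le-(M/2)I$. In particular, with $k+t$ atoms and no continuum, for $b\in\{A,B\}$ and $\theta$ in box $b$,

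$$\log F(\theta)\le\log F(\theta^b)+Q^{-W/2}-\operatorname{dist}(\theta,\theta^b)^2.$$

**Proof** Let $e_i=c_i-M$. Every assignment has $\sum_i|e_i|\le D+3M\le2D$. Since $\zeta D=o(1)$, Gibbs probabilities in a box are at most twice those at $(M,\dots,M)$ or $(Mx_0,M,\dots,M)$, respectively. At those points the atoms other than the outlier are exchangeable. For a unit vector $v$, summing over these atoms gives

$$\mathbb E\Big(\sum v_ie_i\Big)^2\le2D\sum v_i^2\,\mathbb E|e_i|=O(D^2/k).$$

At $(Mx_0,M,\dots,M)$ the Gibbs law is an exchangeable law tilted by $x_0^{e_1}$. So $e_1$ lies outside $[d,d+\ell]$ with probability at most $(k+3)/P(x_0)=O(\delta)$. Throughout box B, therefore, $\mathbb E(e_1-d)^2\le\ell^2+o(1)$. The covariance in (1) has norm at most $M/100$, which proves the first claim.

At either centre the partial derivatives of $\log F$ sum to zero, and all except the outlier's are equal. The outlier's is the derivative bounded in Lemma 3. So the gradient has norm at most $2Q^{-W/2}$, and the second claim follows. □

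### 4.3. A balance with three singletons

Write $f=F_{\{1,1,1\}}$. Let $f_i(\theta)$ be the maximum of $f$ over the continuum mass $u$ when there are $i$ atoms, all equal to $\theta$. For large $\theta$,

$$f_0=27e^{-3},\qquad f_1=(12+O(1/\theta))\,\theta e^{-\theta-2},\qquad f_2=(6+O(1/\theta))\,\theta^2e^{-2\theta-1},$$

and $f_i=i(i-1)(i-2)\theta^3e^{-i\theta}$ for $i\ge3$. The optimal $u$ is $2+O(1/\theta)$ for $i=1$, and $0$ for $i\ge3$. For $i=1,3$ we have $\frac d{d\theta}\log f_i=-i+O(1/\theta)$.

The *root* is the balance with $t=3$, with $M$ within $1$ of $(\beta+2)\kappa$, and with

$$\bar k=\sqrt{6f_1(M)/f_3(M)}=(\sqrt{12}+o(1))\,e^{M-1}/M.$$

Here $d=\Theta(M)$. Choose $k$ so that

$$\log\frac{(k+2)(k+3)\,f_3(M+D/k)}{6f_1(M+D/k)}+\frac{4M+d}k=O(1/k).\tag{10}$$

The left side is $O(D/k)$ at $\bar k$ and has increments $(2+o(1))/k$. So such a $k=\bar k+O(D)$ exists and can be found. For $C_i=\binom{k+i}if_i(M)$ we obtain

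$$e^3(C_0,C_1,C_2,C_3)\to(27,\ 24\sqrt3,\ 36,\ 24\sqrt3),\qquad C_{i+1}=O(C_i/M)\quad(i\ge3).\tag{11}$$

The root has four *states* $(b,i)$, where $b\in\{A,B\}$ and $i\in\{1,3\}$. In state $(b,i)$ there are $k+i$ atoms in box $b$. The continuum has mass in $[1,3]$ if $i=1$, and mass $0$ if $i=3$. Let $V(b,i)$ be the maximum of $\log F$ in that state.

**Lemma 6** $V(A,1)$ and $V(A,3)$ do not depend on $\eta$, and $V(B,3)=V(A,3)-\eta+O(Q^{-W/2})$. Both $V(A,1)-V(A,3)$ and $V(B,3)-V(B,1)$ equal $(1+o(1))d/k$.

**Proof** By Lemma 5 and symmetry, at each of the four maxima the atoms other than the outlier have a common value $\theta$. When all atoms are equal, $F$ does not depend on $\eta$. The formula for $V(B,3)$ follows from Lemmas 3 and 5.

In state $(A,i)$ we maximize $\binom{k+i}iF_\nu(\theta,\dots,\theta)f_i(\theta)$. In state $(B,i)$, the tilting used in Lemma 5 shows that the outlier carries no heavy symbol with probability $O(1/k)$. So, up to a factor $1+O(1/k)$, we maximize $\binom{k-1+i}iF_\nu(\theta_1,\theta,\dots,\theta)f_i(\theta)$.

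Expand the logarithms about

$$\theta_A=\frac{kM+D}k\qquad\text{and}\qquad\theta_B=\frac{kM+D}{k-1+x_0},\quad\theta_1=x_0\theta_B,$$

respectively. At these points the derivatives of $\log F_\nu$ in $\log\theta$ and $\log\theta_1$ are $O(D/k)$, by Lemma 3 and (5). Throughout the boxes, its second derivative in $\log\theta$ is $-(1+o(1))kM$, its second derivative in $\log\theta_1$ is at most $-M/2$, and the mixed derivative is $O(M)$. The derivative of $\log f_i$ in $\log\theta$ is $-(i+o(1))M$.

In each case the maximum therefore exceeds the value at the expansion point by $(i^2/2+o(1))M/k$. Now (10) gives $V(A,3)-V(A,1)=-(1+o(1))d/k$. In the B states $\theta_A$ is replaced by $\theta_B=\theta_A-(1+o(1))d/k$. This raises $\log(f_3/f_1)$ by $(2+o(1))d/k$, while the binomial coefficients change the difference by only $O(1/k)$. □

## 5. Chains of balances

### 5.1. Construction

Block $0$ is the root. The later blocks are balances with $t=0$. All use $\ell=2W$ unless stated otherwise. Block $j\ge1$ will interact with the blocks below it with strength about

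$$\tau_j=Q^{-\lceil\kappa^{0.2}\rceil-6\beta j}.$$

We use only indices with $E_j:=\log(1/\tau_j)\le2K^6$.

Suppose block $j-1$ has been built and its setting fixed. Let $\nu_*$ be its largest multiplicity and $\theta_*$ the outlier of its centre $\theta^B$. Let $c$ be the count of that outlier under the Gibbs law of the block alone. This count equals $\nu_*$ with probability at least $Q^{-13}$. Define

$$\chi(x,M')=\mathbb E\,(\theta_*/x)^{M'-c}.$$

Let $M_j$ be the least integer above $\nu_*$ with $\chi(M_j,M_j)\le\tau_jQ^{-\beta}$, and let $\bar k_j=\tau_j/\chi(M_j,M_j)$.

We check that these parameters are admissible. Consecutive values of $\chi(M',M')$ differ by a factor $O(M')$, so

$$(M_j-\nu_*)\log(M_j/\theta_*)=E_j+O(\kappa).\tag{12}$$

Since $E_j\ge\kappa^{1.2}$, the gap $M_j-M_{j-1}$ is at least $\Omega(\kappa^{0.1})$ times $\nu_*-M_{j-1}$. Replacing $\nu_*$ and $\theta_*$ by $M_{j-1}$ thus changes each factor in (12) by a factor $1+o(1)$.

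Put $g_j=\sqrt{M_j}-\sqrt{M_{j-1}}$. The inequalities $4\le(x-1)\log x/(\sqrt x-1)^2\le4+\log x$, valid for $x>1$, give

$$\Omega(E_j/\log E_j)\le g_j^2\le E_j,\qquad\text{and so}\quad g_j\ge\kappa^{0.59}.\tag{13}$$

It follows that $M_j\le K^{19}\le Q^{0.1}$ and $\bar k_j\in[Q^\beta,Q^{\beta+1}]$. Also $\sqrt{M_j}\ge\sqrt{M_0}+j\kappa^{0.59}$, so the tuning error $Q^{-W/2}$ of every block $j\ge0$ is at most $\tau_{j+1}^2$.

It remains to choose $k$. In terms of the parameters of block $j$, let

$$X^A=(k-r)\,\chi\Big(\frac Nk,M_j\Big),\qquad X^B=(k-r)\Big(1-\frac1{T(x_0)}\Big)\chi\Big(\frac N{k-1+x_0},M_j\Big).$$

At $\bar k_j$ we have $X^A/\tau_j=1+O(D/k)$, and increasing $k$ by one multiplies $X^A$ by $1+(1+o(1))/k$. So we can choose $k=\bar k_j+O(D)$ with $1-3/k\le X^A/\tau_j\le1-1/k$.

The ratio of the two values of $\chi$ is $1+o(1)$. It is also at least $1+(M_j-\nu_*)(x_0-1)/k=1+\Omega(g_j\sqrt\kappa/k)$, where $\nu_*$ still refers to block $j-1$. Hence

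$$X^A\le(1-1/k)\tau_j,\qquad(1+1/k)\tau_j\le X^B\le2\tau_j.\tag{14}$$

A *chain* is a pattern whose multiplicities are those of blocks $0,\dots,j$ together. If $E_j\ge K^6$, we may also add a probe with $M'=M_{j+1}$ as a last block. The root accounts for most of the length, so $n=O(e^{M_0})=O(Q^{\beta+2})$.

### 5.2. Where the maximizers lie

Let $\mathcal C$ be the set of configurations made of the following parts:

- a root configuration in one of its four states;
- for each further balance, $k$ atoms in its box A or B;
- for the probe, if present, $m$ atoms whose logarithms are within $\zeta$ of those of $\lambda^*$.

**Lemma 7** Every maximizer of $F$ for a chain, with or without a probe, lies in $\mathcal C$ up to the order of its atoms.

**Proof** Let $\Lambda$ be a maximizer, so that $|\Lambda|=n$, and let $\hat F=F(\Lambda)$. Put $C_*=\max_iC_i$. Let $G$ be the product of $C_*$, the values $F^\circ$ of all the balances, and $F_\mu(\lambda^*)$ if there is a probe. Combining configurations that attain these factors shows that $\hat F\ge G$. In this proof $M$ and $k$ refer to the root.

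*Separating the blocks.* Call the continuum and the atoms below $\sqrt M$ *dust*. Put every other atom $\theta$ in the *zone* of the block whose $\sqrt{M_i}$ is nearest to $\sqrt\theta$. In an assignment, an atom is *misplaced* in either of two cases:

- it carries a heavy symbol and lies outside the zone of that symbol's block;
- it lies in a zone other than the root's and carries no heavy symbol.

Group the assignments according to the set of atoms used by the heavy symbols of each block. Bound the factor of each balance by Lemma 4(a). If the remaining mass is $w$, bound its factor by

$$f\le w^3e^{-w}\le6M^3e^{-(1-1/M)w}.$$

Without a probe, the resulting bound is $O(M^3)G$ times a product over atoms. We sum it by letting each atom choose its role independently.

The roles in which an atom is not misplaced contribute at most $1$ in total. The only exception is an atom of the root's zone above $M-1$, for which they contribute $1+O(e^{-M})$. Since $n=O(e^M)$, these factors have bounded product. By (2), Lemma 4(a) and (13), the misplaced roles of an atom $\theta$ contribute at most $\theta$ times a negligible quantity. Summing over the atoms, the assignments with a misplaced atom have negligible weight relative to $G$.

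With a probe, the same argument applies when the probe uses exactly the atoms of its zone, since its factor is at most $F_\mu(\lambda^*)$. Otherwise, bounding its factor term by term using (2) costs an extra $m!$. But then some atom is misplaced into or out of the last zone, which gives a factor $Q^{O(1)}e^{-g_{j+1}^2/8}\le e^{-K^5}$. These assignments are negligible too.

The remaining assignments exist only if every zone other than the root's has as many atoms as its block has symbols. Their total weight is then a product over the blocks.

*Bounding the root's factor.* Call an atom of the root's zone *low* if it is below $M-\delta$. Fix the set of low atoms that carry no heavy symbol. This determines the number $i$ of other atoms of the zone that carry none, and those can be chosen in at most $\binom{k+i}i$ ways.

We use three properties of $f$. It is decreasing in any atom above $1$. It does not decrease when atoms are turned into continuum. Its value with continuum $w\ge1$ is at most $w^3e^{1-w}$ times its value with continuum $1$. So the factor $f$ is at most $e^{i\delta}f_i(M)\prod e^{-\theta/2}$, where the product is over the fixed set. By (11), the root's factor is at most

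$$(1+O(\delta))\,C_*F^\circ\prod_{\theta\text{ low}}\big(L(\theta)+e^{-\theta/2}\big).\tag{15}$$

Each term of this product is at most $1-\Omega(\min\{1,(M-\theta)^2/M\})$.

Thus each block's factor is at most $1+O(\delta)$ times its share of $G$. There are fewer than $Q$ blocks, so each factor is also at least $1-O(Q\delta)$ times its share. Lemmas 2(a) and 4(b) now place the atoms of all blocks other than the root as required.

*Locating the root's atoms.* By (15), low atoms are within $O(\sqrt{MQ\delta})$ of $M$, and there are at most $Q^{102}$ of them. The terms in which a low atom carries no heavy symbol thus contribute a fraction $O(Q^{102}e^{-M/3})=o(\delta)$.

In the other terms, $k+i$ is the number of atoms in the zone, and (11) forces $i\in\{1,3\}$. For at least half of the $\binom{k+i}i$ choices of $k$ atoms, both $F_\nu$ and $f$ must be within a factor $1-O(Q\delta)$ of their upper bounds. Any two atoms belong to one such choice. By Lemma 4(b), the $k+i$ atoms lie in box A or box B.

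*Removing the dust.* Let $w$ be the mass of the dust. Suppose first that $i=3$. Near-maximality of $f$ gives $w=o(1)$. The atoms that are not dust are as many as the symbols of the whole pattern, and all exceed $M/2$. Moving singletons from the dust to vacant atoms shows that the assignments with no heavy symbol on dust weigh at most $e^{-w}(1+O(w/M))\hat F$. The other assignments have degree at least $M$ in the dust. Rescaling the dust to mass one shows that they weigh at most $e^{1-w}w^M\hat F$. The sum is below $\hat F$ unless $w=0$.

Suppose now that $i=1$. Near-maximality of $f$ gives

$$e^{-w}\Big(w^2-\sum\lambda^2\Big)\ge4e^{-2}-o(1),$$

where the sum is over dust atoms. So $w=2+o(1)$, and every dust atom $\lambda$ is $o(1)$. Turn one such atom into continuum. This loses the assignments that put a heavy symbol on it, which by rescaling weigh at most $e\lambda^M\hat F$. It gains those that put two singletons on the new continuum and the third on the spare atom of the root's zone, which weigh $\Omega(\lambda^2)\hat F$. The gain exceeds the loss, so all the dust is continuum. □

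### 5.3. All blocks switch together

A *state* of a chain specifies the state of the root and the box of every further balance. Let $\mathbf A$ consist of $(A,1)$ followed by A's, and let $\mathbf B$ consist of $(B,3)$ followed by B's. The other states are *mixed*. For the chain with blocks $0,\dots,j$, write $V_j$ for the maximum of $\log F$ over the configurations of $\mathcal C$ in a given state.

The setting $\eta_0$ ranges over $[-2d/k,0]$, and for $j\ge1$ the setting $\eta_j$ ranges over $[0,3\tau_j]$. Put

$$\alpha_0=\tau_1^2,\qquad\alpha_j=\tau_j\exp(-\kappa^{0.49}g_j)\quad(j\ge1).$$

By (13), $\alpha_j/\tau_{j+1}$ is negligible. The next lemma defines thresholds $\eta_j^*$ inductively. We call $\eta_j$ *calibrated* if it is within $Q^{-2\beta}\tau_{j+1}$ of $\eta_j^*+\tau_{j+1}$.

**Lemma 8** Suppose $\eta_0,\dots,\eta_{j-1}$ are calibrated, and let block $j$ use either value of $\ell$. There is a number $\eta_j^*$ in the range of $\eta_j$, at least $2\tau_{j+1}$ from its ends, such that for every setting $\eta_j$,

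$$V_j(\mathbf A)-V_j(\mathbf B)=\eta_j-\eta_j^*+O(\alpha_j).$$

Every mixed state has value at most $\max\{V_j(\mathbf A),V_j(\mathbf B)\}-Q^{4\beta}\tau_{j+1}$.

**Proof** For $j=0$ this is Lemma 6, with $\eta_0^*=V(A,3)-V(A,1)$. Let $j\ge1$. Call block $j$ *upper* and the earlier blocks *lower*. The quantities $\theta_*$ and $\nu_*$ refer to block $j-1$.

*Expansion in swaps.* On $\mathcal C$, write

$$F=F_{\rm lower}\,F_{\rm upper}\,(1+X_j),$$

where $X_j$ accounts for the assignments that place an upper symbol on a lower atom. An assignment with $i$ such symbols arises from one with none by $i$ disjoint swaps of contents between lower and upper atoms. For $i=1$ it arises in exactly one way. Swapping a lower atom $\lambda$ of count $c$ with an upper atom $\lambda'$ of count $c'$ multiplies the weight by

$$(\lambda/\lambda')^{c'-c}\le(1+o(1))(\theta_*/M_j)^{M_j-\nu_*}\le\tau_j.$$

Therefore

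$$X_j=\mathbb E\sum_{\lambda,\lambda'}(\lambda/\lambda')^{c'-c}+O(n^4\tau_j^2),\qquad0\le X_j\le Q^{3\beta}\tau_j,\tag{16}$$

where the expectation is under the independent lower and upper Gibbs laws.

*Moving blocks to their centres.* The function $\log F$ is the sum of the blocks' own log-likelihoods and the terms $\log(1+X_i)$, and $X_i$ involves only blocks $0,\dots,i$. Consider a maximizer in a given state. Moving block $i\ge1$ to its centre changes the terms $\log(1+X_{i'})$ by at most $2Q^{3\beta}\tau_i$ in total. By Lemma 5, the block is within distance $\tau_{i+1}^{1/3}$ of its centre. The same holds for the root in state $(B,3)$, with total change at most $2Q^{3\beta}\tau_1$.

Now $X_j$ is a ratio of polynomials of degree at most $n$ with nonnegative coefficients. So $\log X_j$ is $2n$-Lipschitz in the logarithms of the atoms. Moving blocks $j-1$ and $j$ to their centres therefore changes $X_j$ by $O(\alpha_j)$.

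*The dominant swaps.* Every swap has

$$c'-c\ge g_j\sqrt{M_j}/2,\qquad\log(\lambda'/\lambda)\ge g_j/\sqrt{M_j}.\tag{17}$$

A balance has $y_0=\Theta(\sqrt{\kappa/M})$ and $d=\Theta(\sqrt{M\kappa})$. So the factor of a swap is at most $\tau_j\exp(-\Omega(g_j\sqrt\kappa))$ unless all of the following hold: $\lambda$ is the outlier of block $j-1$, $\lambda'$ is not an outlier, and $c'=M_j$.

If the lower state is $\mathbf A$, there is no lower outlier, and $X_j=O(\alpha_j)$. Suppose it is $\mathbf B$, and blocks $j-1$ and $j$ are at their centres. The law of the lower outlier's count is within total variation $X_{j-1}$ of the law that defines $\chi$, and equals it if $j=1$. The expected number of upper atoms, other than an outlier, with count $M_j$ is $k-r$ in box A and $(k-r)(1-1/\Phi(x_0))$ in box B. Also $\Phi(x_0)=(1+O(\tau_j))T(x_0)$. So $X_j=X^b+O(\alpha_j)$, where $b$ is the upper box.

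*Comparing the states.* By induction and calibration,

$$\Delta:=V_{j-1}(\mathbf A)-V_{j-1}(\mathbf B)=(1+O(Q^{-2\beta}))\tau_j.$$

Subtract $V_{j-1}(\mathbf A)+\log F_{\rm upper}(\theta^A)$ from every value. Up to $O(\alpha_j)$, we obtain:

| | upper box A | upper box B |
|---|---|---|
| lower state $\mathbf A$ | $0$ | $-\eta_j$ |
| lower state $\mathbf B$ | $X^A-\Delta$ | $X^B-\Delta-\eta_j$ |

The upper bounds follow from the estimates at a maximizer. For the lower bounds, combine a maximizer of the lower chain with a centre of block $j$.

Put $\eta_j^*=X^B-\Delta$. By (14), $\eta_j^*\in[\tau_j/(2k),2\tau_j]$, and each off-diagonal entry is at least $\tau_j/(2k)$ below the diagonal entry in its column. This margin is much larger than $Q^{4\beta}\tau_{j+1}$. Finally, a mixed lower state starts $Q^{4\beta}\tau_j$ behind and by (16) recovers at most $2Q^{3\beta}\tau_j$. □

## 6. Hardness of the most likely alphabet

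Call a pattern *closed* if every PML distribution has no continuous part and exactly as many atoms as the pattern has distinct symbols. Call it *open* if every PML distribution has continuous mass at least $1/n$.

**Theorem 9** Every function in #P can be computed in polynomial time with an oracle that distinguishes closed from open patterns. The oracle is queried only on patterns written out in full that have exactly three singletons. It may answer arbitrarily on patterns that are neither closed nor open.

**Proof** By Lemma 1 it suffices to compute $Z_a$. Sort and translate $a$ as in Section 3, and let $J$ be the larger of $ma_m^2$ and a sufficiently large constant. All patterns below have length polynomial in $J$, and all calculations use polynomially many bits.

*Calibration.* Suppose $\eta_0,\dots,\eta_{j-1}$ are calibrated. By Lemmas 7 and 8, the chain ending at block $j$ is open if $\eta_j$ exceeds $\eta_j^*$ by a sufficiently large multiple of $\alpha_j$. It is closed if $\eta_j$ falls short by that much. Bisection with the oracle therefore finds $\eta_j^*$ to within $O(\alpha_j)$, which lets us calibrate $\eta_j$. In this way we build all the blocks.

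*Measuring a probe.* Let $j$ be one of the first $K$ indices with $E_j\ge K^6$, and put $M'=M_{j+1}$. By (13),

$$g_j,\ g_{j+1}\ge K^{2.9},\qquad\sqrt{M_j}\ge K^5,\qquad M'=(1+o(1))M_j.$$

So every integer $h>0$ with $h^2/M'\in[S,3S]$ defines a probe. Attach it to the chain, with block $j$ built for either value of $\ell$ and with $\eta_j$ free. Changing $\ell$ changes the bound on the swap factors by $O(1)$, so (16) and (17) hold for the probe with index $j+1$. In particular, mixed states still lose.

Lemmas 2(a) and 5 let us move the probe to $\lambda^*$ and block $j$ to its centre, as in the proof of Lemma 8. In state $\mathbf B$, consider the swap between the outlier of block $j$ carrying $\nu_*$ and the first atom of the probe carrying $\mu_1$. Up to a relative error $\tau_jQ^{O(1)}$, it contributes

$$\xi=\frac{x_0^{d+\ell}}{T(x_0)}\;\pi\,\Big(\frac{\theta_*}{\lambda_1^*}\Big)^{M'-\nu_*},\tag{18}$$

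where the balance parameters are those of block $j$. The number $\xi$ does not depend on $\eta_j$, and $\tau_{j+1}Q^{-O(1)}\le\xi\le\tau_{j+1}$.

Every other swap, in state $\mathbf A$ or $\mathbf B$, differs from this one in at least one of four ways:

- the lower count is smaller by at least $W$;
- the upper count is larger by at least $h$;
- the logarithm of the lower atom is smaller by at least $y_0/2$;
- the logarithm of the upper atom is larger by at least $\varepsilon/2$.

By (17), each of these reduces the factor by $\exp(-\Omega(K^{2.9}))$. So attaching the probe raises the value of $\mathbf B$, relative to that of $\mathbf A$, by $(1+O(e^{-2K^2}))\xi$. Also $\alpha_j\le e^{-2K^2}\xi$. Bisection with and without the probe locates $\eta_j^*+\xi$ and $\eta_j^*$, and thus gives $\xi$ with relative error $O(e^{-2K^2})$.

In (18) only $\pi$ and $\lambda_1^*$ are unknown. We therefore learn $\log\pi-(M'-\nu_*)\log\lambda_1^*$. The two choices of $\ell$ give this quantity for consecutive values of $\nu_*$. Solving the two equations gives $\pi$ to within $e^{-K^2}$.

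*Interpolation.* We use a standard consequence of Hermite's remainder formula. Suppose a function is holomorphic and bounded by $2$ in a disc of radius $R$, and is interpolated at $q$ points within distance $R'\le R/4$ of the centre. Then the error at the centre is $O((4R'/R)^q)$. If $R\le1$ and the points are $K^{-O(1)}$ apart, Lagrange's formula shows that errors in the data are amplified by at most $K^{O(q)}$.

Fix an integer $s_0\in[2S,2S+J]$. For each $M'$, apply this to $s\mapsto H(e^{-s},s,\sqrt{s/M'})$ on $|s-s_0|<1$. Use the points $s=h^2/M'$ for the $K^{3/2}$ integers $h$ nearest to $\sqrt{s_0M'}$. They lie within $O(K^{-5/2})$ of $s_0$, and by Lemma 2(b) we have measured the function there. We obtain $H(e^{-s_0},s_0,\sqrt{s_0/M'})$ to within $\exp(-K^{3/2})$.

Apply it again to $\varepsilon\mapsto H(e^{-s_0},s_0,\varepsilon)$, using the $K$ values of $M'$. Here $R=K^{-5/2}$ and $R'\le K^{-4}$. We obtain $H(e^{-s_0},s_0,0)$ to within $e^{-K}$.

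*Reading the coefficients.* By Lemma 2 and Cauchy's estimate, $|H_i(s_0)|/i!\le2S^{5i}$. Let $i\le J$, and suppose the integers $H_0(s_0),\dots,H_{i-1}(s_0)$ are known. Subtract their terms from our estimate and multiply by $i!\,e^{is_0}$. The result differs from the integer $H_i(s_0)$ by at most

$$4\,J!\,S^{5(J+1)}e^{-s_0}+J!\,e^{Js_0-K}=o(1),$$

so rounding recovers it.

The $J+1$ values of $s_0$ determine the polynomials $H_0,\dots,H_J$. Their values at $0$ give $Z_{a_2,\dots,a_m}/Z_{a_1,\dots,a_m}$ modulo $w^{J+1}$. Repeat this, with the same $J$, for every suffix of $a$ of length at least two, translated to start at $0$. The product of the results is $1/Z_a$ modulo $w^{J+1}$. Since $Z_a(0)=1$ and $\deg Z_a\le J$, this determines $Z_a$. □

**Corollary 10** Each of the following tasks, for a PML distribution of a given pattern, is #P-hard under polynomial-time Turing reductions:

1. deciding whether its alphabet is finite, and hence approximating the alphabet size within any finite factor;
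2. approximating the conditional probability that the next symbol is new, within any finite factor or within an additive error $1/(3n)$;
3. approximating its sorted vector of atom probabilities within $\ell_1$ distance $1/(3n)$.

**Proof** For a closed pattern the alphabet is finite, the next symbol is new with probability zero, and the atoms sum to one. For an open pattern the alphabet is infinite, the next symbol is new with probability at least $1/n$, and the atoms sum to at most $1-1/n$. □

## 7. Examples and limitations

Many samples are easy. If all of $n\ge2$ observations differ, the PML distribution is continuous. If at most one symbol is a singleton, the most likely alphabet is finite [3, 14]. Theorem 9 shows that three singletons already make the question hard. We do not settle its complexity for two.

On every pattern used in the reduction, the Good–Turing estimate of the probability of a new symbol is $3/n$. Maximum likelihood gives either $0$ or at least $1/n$, and an exponentially weak interaction among the most frequent symbols can decide which.

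The hard samples are carefully constructed near ties, and the polynomial that bounds their length has very large degree. The theorem says nothing about typical samples, and it is consistent with the statistical guarantees for approximate PML [2, 6, 8]. It shows that, unless all #P functions can be computed in polynomial time, no efficiently checkable criterion identifies the samples for which maximum likelihood posits unseen symbols.
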